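# The Best Possible Embedding Cascade: Dimension, Recall and Cost in Semantic Self-Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Semantic joins are often accelerated by a cascade that embeds each record and sends a pair to a Large Language Model (LLM) only if its embeddings are similar. Zeighami, Shankar and Parameswaran observed that this works poorly for a simple self-join: do two records mention the same person? The cost rises with the number $k$ of names per record, even when the threshold is chosen optimally. We ask whether *any* embedding model could avoid this. For a fixed recall target $T$, we show that **$k^2\log(1/\kappa)$ dimensions are necessary and sufficient, up to a factor $O(\log k)$,** to send only a fraction $\kappa$ of the pairs to the LLM, once $\kappa$ is below an inverse polynomial in $k$. The lower bound assumes nothing about the margin, precision or form of the embedding. The only exception is $T\le 1/(2k-1)$, where two dimensions suffice. If the two sides of the join may use different models, $O(k^2/(1-T))$ dimensions remove every false positive. For large $k$, this dependence on $T$ is optimal up to a logarithm.

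## 1 Introduction

A *semantic join* returns the pairs of records that satisfy a natural language condition, with an LLM as the judge. Asking about every pair is expensive, so systems place a *cascade* in front of the LLM: records are embedded in $\mathbb R^d$, and pairs with low cosine similarity are dropped [20, 24]. Zeighami, Shankar and Parameswaran [25] replace this filter with a *featurized decomposition*, a logical rule over extracted features.

One of their experiments [25, Sec. 8.4] is our running example. Each record names $k$ people who like some movie, and two records match if they have a person in common. A decomposition simply extracts the names and compares them. The baseline is the *optimal cascade*, whose threshold is chosen with all labels known. It is nearly free for $k=1$ and becomes expensive as $k$ grows.

However, that baseline optimizes only the threshold. Perhaps a better model of the same dimension would close the gap. Existing limits on embeddings [1, 14, 15, 23] do not settle this, because they require every pair to be handled correctly, while a cascade may miss a constant fraction of the matches. Moreover, embeddings can be very compact when no margin is required [22].

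In this paper, we optimize over the model as well. **At recall $T>1/(2k-1)$, every $d$-dimensional cascade sends at least a fraction $k^{-C(1+d/k^2)}$ of all pairs to the LLM**, however rare the matches are. Here $C$ depends only on $T$. Summing one random vector per name gives a false positive rate of $e^{-\Omega(d/k^2)}$, so training can save at most a factor $O(\log k)$ in dimension at small cost ratios. To our knowledge, no lower bound superlinear in $k$ was known for this join at constant recall.

**Contributions.**

- We determine, up to a factor $O(\log k)$, the dimension needed to reach a given small cost on this join.
- We find the exact recall target, $1/(2k-1)$, above which every fixed-dimensional cascade has quadratic cost.
- We show that using two models removes this obstruction, at a price in dimension that is nearly linear in $1/(1-T)$.

## 2 Preliminaries

**The Name Join.** A *record* $x=(x_1,\dots,x_k,\omega)$ consists of $k$ names from $[N]$ and other text $\omega$ from a finite set. The table contains every possible record once, and $\mu$ is the uniform distribution on it. Records $x,y$ *match* if $x_i=y_j$ for some $i,j$. We write $\mathbb P_0$ for the law of two independent records. At most a fraction $k^2/N$ of the pairs match, and the decomposition in our example passes exactly these.

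**Cascades.** A *$d$-dimensional cascade* is an arbitrary map $\mathcal E$ from records to $\mathbb R^d$, together with a radius $r\ge0$. A pair *passes* if $|\mathcal E(x)-\mathcal E(y)|\le r$. Cosine thresholds are the special case of unit vectors, and all our constructions are of that kind. In lower bounds we enlarge $r$ slightly if it is zero and rescale so that $r=\sqrt2$.

**Cost Model.** Following [25], we require perfect precision, so the LLM checks each passing pair. All checks cost the same.

**Definition 2.1.** The *cost ratio* of a cascade is $\kappa=\mathbb P_0(\text{pass})$, and its *recall* is $\mathbb P_0(\text{pass}\mid\text{match})$. Let $d^*(\kappa)$ be the least dimension of a cascade with cost ratio at most $\kappa$ and recall at least $T$.

**Planted Pairs.** Let $\nu_a$ be the law of a random record after the name $a$ is written into a uniformly random position. Under $\mathbb P_1$, we draw $a$ uniformly and then draw $x,y$ independently from $\nu_a$. Both marginals are $\mu$.

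**Lemma 2.2.** *(a) Every event $F$ has $|\mathbb P_1(F)-\mathbb P_0(F\mid\mathrm{match})|\le k^2/N$.*

*(b) If $f,g$ map records into the unit ball of a Hilbert space, then $\mathbb E_1\langle f(x),g(y)\rangle\le\mathbb E_0\langle f(x),g(y)\rangle+1/k$.*

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite (PSD) order.

## 3 Overview of Results

### 3.1 The Cost of the Best Cascade

**Theorem 3.1.** *For every $T\in(0,1)$ there is a constant $C$ with the following property. If $T>1/(2k-1)$ and $N\ge Ck^2$, then every $d$-dimensional cascade with recall at least $T$ has*
$$\kappa\ \ge\ k^{-C(1+d/k^2)}.$$

Two known constructions, MinHash [7] and random superposition (see [8]), give the other direction.

**Proposition 3.2.** *(a) Some two-dimensional cascade passes only matches and has recall at least $1/(2k-1)$.*

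*(b) Let $k\ge2$ and $\delta=3e^{-d/(8k^2)}+9k^2/N$. Some $d$-dimensional cascade has cost ratio at most $\delta$ and recall at least $1-\delta$.*

Solving both bounds for $d$ answers our question.

**Corollary 3.3.** *For every $T\in(0,1)$ there is a constant $C'$ such that, if $T>1/(2k-1)$, $\kappa\le k^{-C'}$ and $N\ge18k^2/\kappa$, then*
$$\frac{k^2\ln(1/\kappa)}{C'\ln k}\ \le\ d^*(\kappa)\ \le\ \big\lceil 8k^2\ln(6/\kappa)\big\rceil .$$

For example, fix $k$ and $T>1/(2k-1)$, and draw $n=N$ records from $\mu$. The decomposition makes $O(n)$ LLM calls in expectation. Any cascade of fixed dimension that has recall $T$ on the full table makes $\Omega(n^2)$.

### 3.2 Challenges and Roadmap

**Challenges.** Counting information cannot prove Theorem 3.1. Hashing the names gives a sketch of $O(k\log(k/\kappa))$ bits with full recall and false positive rate $\kappa$. At $\kappa=k^{-C'}$, therefore, $O(k\log k)$ bits suffice while $\Omega(k^2)$ real coordinates are needed.

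Averaging is not enough either. Lemma 2.2(b) says that a shared name raises the *mean* similarity by at most $1/k$. A cascade could still give most matches a larger gain and pay for it on the matches it is allowed to miss.

**Roadmap.** Sec. 4 treats large $k$. Sec. 5 treats the remaining values of $k$ and establishes the recall threshold. Sec. 6 considers two models. Complete proofs are in Appx. A.

## 4 A Lower Bound for Many Names

### 4.1 Clusters and Shells

Orthogonal unit vectors are at distance $\sqrt2$, exactly on the threshold. We therefore measure a set by how far its squared radius exceeds $1$.

**Definition 4.1.** Fix $\eta\in(0,1)$. A nonempty set $A$ of records is a *$\tau$-cluster* if, for some center $c$, the vectors $w=\mathcal E(x)-c$ satisfy $|w|^2\le1+\tau$ on $A$. It is a *$\tau$-shell* if, in addition, $|w|^2\ge1+\tau/2$ on $A$ and $\|\mathbb E[ww^\top\mid A]\|_F\le\eta\tau$.

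A tight cluster forces a high cost. This is the only place in this section where the dimension matters.

**Lemma 4.2.** *If $A$ is a $\tau$-cluster with $0<\tau\le1/32$, then $\kappa\ge\mu(A)^2(\tau/2)^{512\tau^2d+3}$.*

In a shell, typical inner products are too small for a pair to pass. The next lemma says that a cluster of a cheap cascade either contains a large shell or can be tightened.

**Lemma 4.3.** *Let $D=\lceil16/\eta^2\rceil$ and $\beta=\eta^4/2048$. Suppose that $A$ is a $\tau$-cluster and $\kappa\le(\mu(A)/2)^2(\tau/(1+\tau))^{2D+1}$. Then $A$ contains a $\tau$-shell of mass at least $\mu(A)/2$, or a $(1-\beta)\tau$-cluster of mass at least $\beta\mu(A)$.*

### 4.2 The Effect of a Shared Name

We need shells to keep their small second moments when a name is planted. A variance calculation gives an additive error of order $1/\sqrt k$, which would lead only to a linear dimension bound. Using positivity, we reduce the error to order $1/k$.

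**Lemma 4.4.** *Fix $b,L\ge1$, and let $k$ be sufficiently large in terms of them. Suppose that $\mu(A)\ge k^{-b}$ and that $w:A\to\mathbb R^d$ satisfies $|w|^2\le L$. Put $\sigma=\|\mathbb E[ww^\top\mid A]\|_F$ and $\Gamma_a=\mathbb E_{\nu_a}[1_Aww^\top]$. Then*
$$\mathbb E_a\|\Gamma_a\|_F\le\mu(A)\,(12\sigma+36bL/k).$$

### 4.3 Decomposing an Embedding

Alg. 1 applies Lemma 4.3 repeatedly, with a stopping scale $\tau_0=\Theta(1/k)$.

```
Algorithm 1: extract-shells
1  U ← all records
2  while U contains a (1/η)-cluster A with μ(A) ≥ η:
3      τ ← 1/η
4      loop:
5          if τ ≤ τ0: return A
6          A' ← the subset of A given by Lemma 4.3
7          if A' is a τ-shell: save A', remove it from U, go to line 2
8          A ← A',  τ ← (1−β)τ
9  return the saved shells and U
```

If the algorithm stops at line 5, Lemma 4.2 bounds the cost from below. If it stops at line 9, the cascade misses its recall target. The records left in $U$ are too scattered to lie near their matches, and Lemma 4.4 shows that few matches pass between shells. Appx. A.6 gives the calculation.

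## 5 The Recall Threshold

The next bound is weaker for large $k$, but it applies to every target above $1/(2k-1)$.

**Theorem 5.1.** *Let $\eta=\frac15\big(T-\frac1{2k-1}\big)>0$ and $N\ge k^2/\eta$. Every $d$-dimensional cascade with recall at least $T$ has*
$$\kappa\ge\frac{\eta^3}{k^2}\Big(\frac{\eta^4}{5k^2}\Big)^d.$$

We round the embedding to a single blocking key. We then show that a selective key must, in effect, choose one name per record, and that choosing the smallest name is best.

**Lemma 5.2.** *Every function $h$ on records and every $\eta>0$ satisfy*
$$\mathbb P_1\big(h(x)=h(y)\big)\le\frac1{2k-1}+\eta+\frac{k^2}{\eta^2}\,\mathbb P_0\big(h(x)=h(y)\big).$$

## 6 Extension to Two Models

A *two-model cascade* has maps $u,v$ from records to unit vectors in $\mathbb R^d$, and passes $(x,y)$ when $\langle u(x),v(y)\rangle$ reaches a threshold. This is possible in a self-join too, by embedding each record twice.

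**Theorem 6.1.** *(a) For $T<1$, some two-model cascade of dimension $3\lceil k^2/(1-T)\rceil+1$ has recall at least $T$ and passes only matches.*

*(b) There is an absolute constant $C$ with the following property. Suppose that $d\ge2$, $k\ge C\ln d$ and $(1-T)+k^2/N\le1/(Cd\ln d)$. Then every $d$-dimensional two-model cascade with recall at least $T$ has $\kappa\ge e^{-Cd\ln^2d}$.*

Write $\varepsilon=1-T$, and suppose that $\varepsilon$ is small and $k\ge C\ln(1/\varepsilon)$. The least dimension in which two models can achieve $\kappa\to0$ as $N\to\infty$ then lies between $\Omega(1/(\varepsilon\ln(1/\varepsilon)))$ and $O(k^2/\varepsilon)$. With one model, no finite dimension achieves this.

## 7 Related Work

**Limits of Embeddings.** Weller et al. [23], Wang et al. [22] and Bangachev et al. [5] study the dimension needed to realize all top-$k$ answer sets, with and without a margin. Jayaram [14], Jayaram et al. [15] and Agarwal et al. [1] separate single-vector from multi-vector embeddings. These lower bounds constrain every pair. Theorem 3.1 holds even when most matches may be missed.

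**Superposition.** The closest upper bound is due to Clarkson, Ubaru and Yang [8]. They show that bundles of random vectors in dimension $O(k^2\log(1/\delta))$ test whether two $k$-sets intersect with error $\delta$. We show that, for small $\delta$, this rate is nearly optimal among all single-model embeddings.

**Sign-Rank and Asymmetry.** Boolean combinations of equality tests have sign-rank bounded independently of the universe [11, 12], by constructions exponential in the number of tests. Theorem 6.1(a) combines their squared-difference test with hashing of the kind used for probabilistic rank [2]. Neyshabur et al. [19] showed that asymmetry can help in binary hashing.

**Techniques.** Alg. 1 adapts the idea of recentering dense caps from Andoni and Razenshteyn [3]. Lemma 4.2 is a spherical-code bound of the same order as that of Kabatiansky and Levenshtein [16], proved by Welch-type moments [18]. Lemma 4.4 uses Lieb's theorem [17] as in Tropp [21], with the dimension-free device of Hsu, Kakade and Zhang [13]. Lemma 5.2 uses the easy direction of Border's inequality for auctions [6].

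## 8 Conclusion

The deterioration observed in [25] has a cause that training cannot remove: on the name join, a single embedding needs dimension nearly quadratic in the number of names to reach a small cost ratio. Our bounds leave a factor $O(\log k)$ open for one model, and a factor of about $k^2$ for two. Theorem 3.1 says nothing about cost ratios above $k^{-C}$, and its constant is too large to give numerical predictions for current models.

## A Proofs

We use the following consequence of Lieb's theorem, obtained by iterating [21, Cor. 3.3]. For a fixed symmetric matrix $H_0$ and independent bounded symmetric random matrices $X_i$,
$$\mathbb E\operatorname{tr}\exp\Big(H_0+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(H_0+\sum_i\ln\mathbb Ee^{X_i}\Big).\tag{1}$$

### A.1 Proof of Lemma 2.2

(a) Let $Z$ count the pairs $(i,j)$ with $x_i=y_j$. Then $\mathbb P_1$ is $\mathbb P_0$ reweighted in proportion to $Z$, so the two laws being compared agree conditionally on $Z=1$. Moreover,
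$$\mathbb P_0(Z\ge2\mid Z\ge1)\le\mathbb P_1(Z\ge2)\le\mathbb E_1(Z-1)=(k^2-1)/N.$$

(b) Let $\bar f(a)=\mathbb E_{\nu_a}f=\frac1k\sum_i\mathbb E[f\mid x_i=a]$. The functions $\mathbb E[f\mid x_i]-\mathbb Ef$ are projections of $f$ onto orthogonal subspaces, so their squared $L^2$ norms sum to at most $1$. By convexity, $\mathbb E_a|\bar f(a)-\mathbb Ef|^2\le1/k$, and likewise for $g$. The two expectations in the lemma differ by $\mathbb E_a\langle\bar f(a)-\mathbb Ef,\bar g(a)-\mathbb Eg\rangle$. Apply Cauchy–Schwarz. ∎

### A.2 Proof of Proposition 3.2

(a) Place the names at distinct points of a circle, map each record to its smallest name, and take $r=0$. By symmetry, the recall is unchanged if the names are ordered at random. A match with name sets $X,Y$ then passes with probability $|X\cap Y|/|X\cup Y|\ge1/(2k-1)$.

(b) Draw independent standard Gaussian vectors $g_a\in\mathbb R^d$. Embed $x$ as the direction of $\sum_ig_{x_i}$, and use the cosine threshold $t=1/(2k)$. A pair with $2k$ distinct names has independent uniform directions, so it passes with probability at most $e^{-dt^2/2}$ [4, Lemma 2.2].

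For a planted pair with $2k-1$ distinct names, the sums divided by $\sqrt k$ are standard Gaussians $G,G'$ with coordinatewise correlation $2t$. The pair passes if
$$Q=\langle G,G'\rangle-\tfrac t2(|G|^2+|G'|^2)\ge0.$$
Expressing $Q$ through $G\pm G'$ gives $Q=\alpha X-\alpha'X'$, where $X,X'$ are independent $\chi^2_d$ variables, $\alpha=(1-t)(1+2t)/2$ and $\alpha'=(1+t)(1-2t)/2$. Here $\alpha-\alpha'=t$ and $\alpha+\alpha'\le1$. With $\lambda=t/(4\alpha\alpha')$,
$$\mathbb P(Q<0)\le\mathbb Ee^{-\lambda Q}=\Big(1-\frac{t^2}{(\alpha+\alpha')^2}\Big)^{d/2}\le e^{-dt^2/2}.$$

In both cases, the names fail to be distinct with probability at most $2k^2/N$. By Lemma 2.2(a), the expected cost ratio and the expected miss rate are each at most $\delta/3$. Markov's inequality gives a choice of the $g_a$ for which both are at most $\delta$. ∎

### A.3 Proofs of Lemmas 4.2 and 4.3

**Lemma A.1.** *Let $A$ be a $\tau$-cluster with centered vectors $w$, and let $\Sigma=\mathbb E[ww^\top\mid A]$. Suppose that $\kappa\le\mu(A)^2(\tau/(1+\tau))^{2D+1}$ for an integer $D\ge1$. Then every PSD matrix $S$ satisfies*
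$$\langle\Sigma,S\rangle^2\le8\tau^2\big(\|S\|_F^2/D+2\|S\|^2\big).\tag{2}$$
*If $D\ge2$, then also $\mathbb E[\langle w,\xi\rangle^4\mid A]\le4\tau^2$ for every unit vector $\xi$.*

*Proof.* Draw $w,w'$ independently from $A$. Put $z=\langle w,w'\rangle$ and $M_j=\mathbb Ew^{\otimes j}$, so that $\mathbb Ez^j=|M_j|^2\ge0$.

If $z>\tau$, then $|w-w'|^2<2$ and the pair passes. Hence $\mathbb P(z>\tau)\le\kappa/\mu(A)^2$. Since odd moments are nonnegative and $|z|\le1+\tau$,
$$\mathbb E|z|^{2D+1}\le2\,\mathbb E\max(z,0)^{2D+1}\le4\tau^{2D+1}.$$
It follows that $\mathbb E|z|^j\le(2\tau)^j$ for $j\le2D+1$. The last claim of the lemma now follows from $\langle M_4,\xi^{\otimes4}\rangle\le|M_4|$.

For (2), let $g\sim N(0,S)$, $G=\mathbb Eg^{\otimes2D}$ and $Q=\langle g,Sg\rangle$. Gaussian moments and Jensen's inequality give
$$\langle M_{2D},G\rangle\ge(2D-1)!!\,\langle\Sigma,S\rangle^D,\qquad |G|^2=(2D-1)!!\;\mathbb EQ^D.$$
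The variable $Q$ is a sum of independent $\chi_1^2$ variables weighted by the squared eigenvalues of $S$. Gaussian integration by parts therefore gives $\mathbb EQ^{j+1}\le(\|S\|_F^2+2j\|S\|^2)\,\mathbb EQ^j$. By Cauchy–Schwarz,
$$(2D-1)!!\,\langle\Sigma,S\rangle^{2D}\le(2\tau)^{2D}\big(\|S\|_F^2+2D\|S\|^2\big)^D.$$
Use $(2D-1)!!\ge(D/2)^D$ and take $D$-th roots. ∎

*Proof of Lemma 4.2.* Suppose that the bound fails. Then Lemma A.1 applies with $D=\lceil256\tau^2d\rceil$, and also $\kappa\le\mu(A)^2/4$.

Any two records with $|w|^2\le1/2$ pass, so such records make up at most half of $A$. Thus $\operatorname{tr}\Sigma\ge1/4$. Taking $S=I$ in (2) gives
$$\tfrac1{16}\le8\tau^2d/D+16\tau^2\le\tfrac1{32}+\tfrac1{64},$$
a contradiction. ∎

*Proof of Lemma 4.3.* If at least half of $A$ has $|w|^2\le1+\tau/2$, those records form the tighter cluster. Otherwise let $A'$ consist of the other records, so that $\mu(A')\ge\mu(A)/2$. Put $\Sigma=\mathbb E[ww^\top\mid A']$, $\sigma=\|\Sigma\|_F$ and $\lambda=\|\Sigma\|$. If $\sigma\le\eta\tau$, then $A'$ is a shell.

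Suppose that $\sigma>\eta\tau$. Applying (2) to $A'$ with $S=\Sigma$ gives
$$\sigma^4\le8\tau^2\sigma^2/D+16\tau^2\lambda^2\le\sigma^4/2+16\tau^2\lambda^2.$$
Hence $\lambda^2\ge\eta^4\tau^2/32$. Let $\xi$ be a top unit eigenvector of $\Sigma$. By the Paley–Zygmund inequality and the fourth-moment bound,
$$\mathbb P\big(\langle w,\xi\rangle^2\ge\lambda/2\mid A'\big)\ge\frac{\lambda^2}{16\tau^2}\ge\frac{\eta^4}{512}.$$
For a suitable sign of $\xi$, we thus have $\langle w,\xi\rangle\ge\sqrt{\lambda/2}$ on a subset of mass at least $\beta\mu(A)$. On that subset,
$$\big|w-\sqrt{\lambda/2}\,\xi\big|^2\le1+\tau-\lambda/2\le1+(1-\beta)\tau.\qquad∎$$

### A.4 Proof of Lemma 4.4

Extend $w$ by zero outside $A$. Write $m=\mu(A)$, $\Sigma=\mathbb E[ww^\top\mid A]$ and $\ell=(b+3)\ln k$, and assume $k\ge4L$. We first show that, for $0<\theta\le\ln k$,
$$\frac1m\,\mathbb E_a\|\Gamma_a\|_F\le\|\Sigma\|_F+\frac{e^\theta}\theta\|\Sigma\|+\frac{\ell\operatorname{tr}\Sigma+1}{\theta k}.\tag{3}$$

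Let $B(a)=\Gamma_a/\|\Gamma_a\|_F$, or zero if $\Gamma_a=0$. Then $0\preceq B\preceq I$ and $\operatorname{tr}B^2\le1$. Define
$$H=\ln\mathbb E_ae^{\theta B(a)},\qquad M=\theta\sum_{i=1}^kB(x_i)-kH,$$
and let $\Lambda$ be the largest eigenvalue of $M$. We have
$$H\preceq\mathbb Ee^{\theta B}-I\preceq\theta\,\mathbb EB+e^\theta\,\mathbb EB^2.\tag{4}$$
By (1), $\mathbb E\operatorname{tr}e^M\le\operatorname{tr}I$. Together with (4), this gives
$$\mathbb E\operatorname{tr}(e^M-I-M)\le-\mathbb E\operatorname{tr}M\le ke^\theta.$$
Every real $s$ satisfies $e^s-1-s\ge0$ and $e^s\le2(e^s-1-s)+2$. Therefore $\mathbb Ee^\Lambda\le4ke^\theta\le4k^2$. Since $\Lambda\le\ell+e^{\Lambda-\ell}$,
$$\mathbb E\langle w,Mw\rangle\le m\ell\operatorname{tr}\Sigma+4Lk^2e^{-\ell}\le m(\ell\operatorname{tr}\Sigma+1).$$

By the definition of $\nu_a$,
$$\theta k\,\mathbb E_a\|\Gamma_a\|_F=\theta\,\mathbb E\Big\langle w,\sum_iB(x_i)w\Big\rangle=\mathbb E\langle w,Mw\rangle+km\langle\Sigma,H\rangle.$$
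Finally, (4) gives $\langle\Sigma,H\rangle\le\theta\|\Sigma\|_F+e^\theta\|\Sigma\|$. This proves (3).

Now split $w=w_1+w_2$, where $w_1$ is the projection onto the eigenvectors of $\Sigma$ with eigenvalue above $\sigma k^{-1/4}$. We apply (3) to each part.

- For $w_1$, the trace is at most $k^{1/4}\sigma$. With $\theta=1$ and $k$ large, the right side of (3) is at most $4\sigma+1/k$.
- For $w_2$, the operator norm is at most $\sigma k^{-1/4}$ and the trace is at most $L$. With $\theta=\frac14\ln k\ge1$, the right side is at most $2\sigma+(4(b+3)L+1)/k$.

We have $ww^\top\preceq2w_1w_1^\top+2w_2w_2^\top$, and the Frobenius norm is monotone on PSD matrices. The total is therefore at most $12\sigma+(8(b+3)L+4)/k\le12\sigma+36bL/k$. ∎

### A.5 Proofs of Lemma 5.2 and Theorem 5.1

*Proof of Lemma 5.2.* Let $\gamma=\sum_c\mu(h=c)^2$ be the collision probability under $\mathbb P_0$. Under $\mathbb P_1$, it is $\mathbb E_a\sum_c\nu_a(h=c)^2$. Call $a$ *heavy for $c$* if $\nu_a(h=c)\ge\eta$. The terms that are not heavy contribute at most $\eta$.

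At most a fraction $\mu(h=c)/\eta$ of the names are heavy for $c$. So a random record has two positions that are heavy for a common key with probability at most $\binom k2\gamma/\eta^2$.

Say that $x$ *selects* position $i$ if $i$ is the only position whose name is heavy for $h(x)$. Outside an event of probability $\eta+k^2\gamma/\eta^2$, a collision under $\mathbb P_1$ implies that both records select their planted positions. The latter event has probability $\mathbb E_a\pi(a)^2$, where
$$\pi(a)=\frac1k\sum_i\mathbb P(x\text{ selects }i\mid x_i=a).$$

A record selects at most one position. Hence every set $Y$ containing a fraction $y$ of the names satisfies
$$\mathbb E_a[\pi(a)1_Y(a)]\le\frac{1-(1-y)^k}{k}=\int_0^y(1-s)^{k-1}\,ds.$$
Apply this to the level sets $\{\pi>t\}$ and integrate over $t$. With $\pi^*$ the decreasing rearrangement of $\pi$ on $[0,1]$, we obtain
$$\mathbb E\pi^2\le\int_0^1\pi^*(s)(1-s)^{k-1}\,ds\le\sqrt{\frac{\mathbb E\pi^2}{2k-1}}.$$
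Thus $\mathbb E\pi^2\le1/(2k-1)$. ∎

*Proof of Theorem 5.1.* Let $s=\sqrt2/\eta$ and $\rho=sk^2/\eta^3$. Use the random key of [9],
$$h(x)=\lfloor\langle g,\mathcal E(x)\rangle/s+\zeta\rfloor,$$
with $g$ standard Gaussian and $\zeta$ uniform on $[0,1]$. Two points at distance $\Delta$ get different keys with probability at most $\Delta/s$, and the same key with probability at most $s/\Delta$.

Let $q=\mathbb P_0(|\mathcal E(x)-\mathcal E(y)|\le\rho)$. Averaged over $h$, the collision probability is at least $T-2\eta$ under $\mathbb P_1$, using Lemma 2.2(a). Under $\mathbb P_0$, it is at most $q+\eta^3/k^2$. Lemma 5.2 now gives $q\ge\eta^3/k^2$.

Choose a maximal set of embedded points with pairwise distances above $1/\sqrt2$, and call them centers. Assign each record to a center within distance $1/\sqrt2$, and let $m_j$ be the mass assigned to center $j$. Records with the same center pass, so $\sum_jm_j^2\le\kappa$.

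Records within distance $\rho$ have centers within $\rho+\sqrt2$. By a volume comparison, each center has at most $(5+2\sqrt2\rho)^d\le(5k^2/\eta^4)^d$ centers that close. Using $m_im_j\le(m_i^2+m_j^2)/2$, we conclude that $q\le(5k^2/\eta^4)^d\kappa$. ∎

### A.6 Proof of Theorem 3.1

Theorem 5.1 covers any finite set of values of $k$ with $T>1/(2k-1)$, all of which have $k\ge2$. So we may assume that $k$ is large in terms of $T$. We take $N\ge2k^2/T$, so that $\mathbb P_1(\text{pass})\ge T/2$.

**Parameters.** Set $\eta=(T/200)^2$ and $L=1+1/\eta$, and take $D,\beta$ from Lemma 4.3. Let $J=\lceil\beta^{-1}\ln(k/\eta)\rceil$. Choose $b\ge1$, depending only on $T$, so that $\eta\beta^J/2\ge k^{-b}$ for all $k\ge2$. Put $\tau_0=36bL/(\eta k)$. For large $k$, we have $k\ge1/\eta$ and $2/k\le\tau_0\le1/32$, and Lemma 4.4 applies.

We may assume $\kappa\le k^{-2b}(2k)^{-(2D+1)}$, since otherwise the theorem holds. Run Alg. 1. Its inner loop tightens a cluster at most $J$ times, so every cluster in it has mass at least $2k^{-b}$. Hence Lemma 4.3 always applies, and every saved shell has mass at least $k^{-b}$.

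If the algorithm stops at line 5, it returns a $\tau_0$-cluster. Lemma 4.2 then gives
$$\kappa\ge k^{-2b-3-512\tau_0^2d},$$
which is the claimed bound. It remains to rule out stopping at line 9.

**Leftover records.** The kernel $K(x,y)=e^{-|\mathcal E(x)-\mathcal E(y)|^2}$ is an inner product of unit vectors in a Hilbert space. No ball of squared radius $L$ contains mass $\eta$ from $U$. Therefore $\mathbb E_0[1_U(x)K]\le\eta+e^{-L}\le2\eta$. Passing pairs have $K\ge e^{-2}$, so Lemma 2.2(b) gives
$$\mathbb P_1(x\in U,\ \text{pass})\le e^2(2\eta+1/k)\le23\eta.$$

**Bad shells.** Call a saved $\tau$-shell $A$ *bad for $a$* if its matrix $\Gamma_a$ has $\|\Gamma_a\|_F>\sqrt\eta\,\tau\,\nu_a(A)$. Since $\tau\ge\tau_0$, Lemma 4.4 gives $\mathbb E_a\|\Gamma_a\|_F\le13\eta\tau\mu(A)$. Thus
$$\mathbb E_a\big[\nu_a(A)\,1_{A\text{ bad for }a}\big]\le13\sqrt\eta\,\mu(A).$$
Summing over the disjoint shells, $x$ lies in a shell that is bad for the planted name with probability at most $13\sqrt\eta$.

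**Other shells.** Condition on $a$ and on the shells containing $x$ and $y$, and suppose that neither is bad. Let their centers be $c,c'$ and their scales $\tau,\tau'$. The centered vectors $w,w'$ are now independent. Their second-moment matrices have Frobenius norms at most $\sqrt\eta\,\tau$ and $\sqrt\eta\,\tau'$.

Let $\xi$ be a unit vector parallel to $c-c'$, chosen arbitrarily if $c=c'$. Discarding the component along $\xi$ gives
$$|\mathcal E(x)-\mathcal E(y)|^2\ge|w-w'|^2-\langle\xi,w-w'\rangle^2\ge2+\frac{\tau+\tau'}2-W,$$
where
$$W=2|\langle w,w'\rangle|+2\langle\xi,w\rangle^2+2\langle\xi,w'\rangle^2.$$
By independence, $\mathbb E\langle w,w'\rangle^2\le\eta\tau\tau'$. Hence $\mathbb EW\le3\sqrt\eta(\tau+\tau')$. A passing pair has $W\ge(\tau+\tau')/2$, which by Markov's inequality has probability at most $6\sqrt\eta$.

**Combining the cases.** Counting the first two cases once for each record,
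$$\mathbb P_1(\text{pass})\le46\eta+26\sqrt\eta+6\sqrt\eta\le78\sqrt\eta<T/2,$$
a contradiction. ∎

### A.7 Proof of Theorem 6.1

**Part (a).** Hash the names uniformly and independently into $B=\lceil k^2/(1-T)\rceil$ buckets. Each bucket gets three coordinates, which are zero if the record has no name in it. Otherwise, let $a$ be the record's first name in the bucket. The left model writes $(1,a,a^2)$, and the right model writes $(2-2a^2,4a,-2)$.

Append $1$ on the left and $-1$ on the right, normalize, and use threshold $0$. Before normalization, the inner product is
$$-1+\sum\big(2-2(a-a')^2\big),$$
where the sum is over the buckets occupied by both records and $a,a'$ are their chosen names.

For a non-match, this is at most $-1$. For a match, it is at least $1$ unless two names $x_i\ne y_j$ share a bucket. That happens with probability at most $k^2/B$, so some hash function gives recall at least $T$.

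**Part (b).** We use Forster's theorem [10]: if a finite set in $\mathbb R^n$ has at least $n$ vectors, and any $n$ of them are linearly independent, then an invertible linear map followed by normalization makes the average of $uu^\top$ equal to $I/n$.

Lower the threshold slightly and absorb it into an extra coordinate, so that $n=d+1$. Perturb the left vectors into general position. Apply Forster's map on the left and its inverse transpose on the right, and normalize. We obtain unit vectors with $\mathbb Euu^\top=I/n$ such that a pair passes exactly when $\langle u,v\rangle>0$. Set
$$s=24n,\qquad J=\lceil\log_2n\rceil+1,\qquad\gamma=(1+\sqrt s)^{-J},\qquad\delta=\frac1{8sJ}.$$
For $C$ large, we have $\ln n\le k/32$, $J\le k$ and $\mathbb P_1(\text{pass})\ge1-\delta$.

*Step 1: one name covers half of any subspace.* Fix a subspace $K$ of dimension $m\ge1$, and let $z(x)$ be the projection of $u(x)$ onto $K$. Draw $a$ uniformly, then draw $z_0,\dots,z_s$ independently using $\nu_a$. Let $G=\sum_{j=1}^sz_jz_j^\top$. Let $P$ project onto the eigenvectors of $G$ with eigenvalue at least $1$. We claim that $\mathbb E\operatorname{tr}P\ge m/2$.

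The $s+1$ numbers $z_j^\top(I+G+z_0z_0^\top)^{-1}z_j$ are exchangeable and sum to at most $m$. The one with $j=0$ equals $q/(1+q)$, where $q=z_0^\top(I+G)^{-1}z_0\ge|z_0-Pz_0|^2/2$. As $|z_0|\le1$, that number is at least $|z_0-Pz_0|^2/3$. Hence
$$\mathbb E|Pz_0|^2\ge\frac mn-\frac{3m}{s+1}\ge\frac{7m}{8n}.$$

For an upper bound, let $\Pi(a)=\mathbb E[P\mid a]$, and let $\Lambda$ be the largest eigenvalue of $\sum_i(\Pi(x_i)-\mathbb E\Pi)$ on $K$. Take $\theta=1/8$. Since $\ln\mathbb Ee^{\theta\Pi}\preceq\theta\,\mathbb E\Pi+\theta^2I$, (1) gives $\mathbb Ee^{\theta\Lambda}\le me^{k\theta^2}$. Jensen's inequality for the probability density $(n/m)|z|^2\le n/m$ then gives
$$\mathbb E\big[|z|^2\Lambda\big]\le\frac mn\Big(k\theta+\frac{\ln n}\theta\Big)\le\frac{3km}{8n}.$$
Consequently,
$$\mathbb E|Pz_0|^2=\frac1k\,\mathbb E\Big\langle z,\sum_i\Pi(x_i)z\Big\rangle\le\frac{\mathbb E\operatorname{tr}P}n+\frac{3m}{8n}.$$
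Comparing the two bounds proves the claim.

*Step 2: some matches have scores far from zero.* Draw a record $y$, list its names in random order as $a_1,\dots,a_k$, and put $v=v(y)$. Start with $K_0=\mathbb R^n$. In round $j\le J$, draw $s$ records from $\nu_{a_j}$ and form $P$ as in Step 1 for the subspace $K_{j-1}$. Let $K_j$ be the kernel of $P$ within $K_{j-1}$.

The name $a_j$ is independent of $K_{j-1}$. So $\mathbb E\dim K_J\le n2^{-J}\le1/2$, and $K_J=\{0\}$ with probability at least $1/2$.

Suppose that all $sJ$ sampled records have $|\langle u,v\rangle|\le\gamma$, and let $e_j$ be the distance from $v$ to $K_j$. In round $j$, each projected sample has $|\langle z,v\rangle|\le\gamma+e_{j-1}$. Since $P\preceq G$, we get $|Pv|\le\sqrt s\,(\gamma+e_{j-1})$, and so
$$\gamma+e_j\le(1+\sqrt s)(\gamma+e_{j-1}).$$
Thus $e_J<1$, which rules out $K_J=\{0\}$. Each sampled record forms a pair with $y$ of law $\mathbb P_1$. A union bound therefore gives
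$$\mathbb P_1(|\langle u,v\rangle|>\gamma)\ge\frac1{2sJ}=4\delta.$$
Since $\mathbb P_1(\text{pass})\ge1-\delta$, we have $\mathbb P_1(\langle u,v\rangle>\gamma)\ge3\delta$.

*Step 3: such matches force many pairs to pass.* Partition the unit sphere into $M\le(9/\gamma)^n$ cells of diameter at most $\gamma/2$. On each side, cells of mass below $\delta/M$ hold total mass at most $\delta$. Hence some pair with $\langle u,v\rangle>\gamma$ has both vectors in cells of mass at least $\delta/M$. Every pair from those two cells passes, so
$$\kappa\ge(\delta/M)^2=e^{-O(d\ln^2d)}.\qquad∎$$
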